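\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,pgfplots,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\eps{\varepsilon}
\newcommand\Erw{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\SIGMA{\boldsymbol\sigma}
\newcommand\vA{\boldsymbol A}
\newcommand\vv{\boldsymbol v}
\newcommand\cP{\mathcal P}
\newcommand\cB{\mathcal B}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\mMT{m_{\mathrm{MT}}}
\newcommand\mtwo{m_{\mathrm{two}}}
\newcommand\rep{\operatorname{rep}}

\begin{document}

\title{The exact threshold for two-stage group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In group testing, $k$ infected individuals out of $n$ are to be found by testing pools. For $k\sim n^\theta$, two stages are known to reach the counting bound if an error probability of $o(1)$ is tolerated. We determine the optimal expected number of tests of a two-stage algorithm for every known $k$ with $1\ll k\ll n$ and every error probability $\delta=o(1)$, including $\delta=0$. It is asymptotic to
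\[
k\max\left\{\frac{\ln(n/k)}{\ln 2},\ \frac{\min\{\ln(n/k),\ \frac12\ln k,\ \ln\ln(k/\delta)\}}{\ln^22}\right\}.
\]
The lower bound allows arbitrary pools in both stages, and the upper bound is attained in polynomial time. In particular, a two-stage algorithm that never errs can reach the counting bound for $k\sim n^\theta$ if and only if $\theta\le 2\ln2/(1+2\ln 2)$, and can beat the M\'ezard--Toninelli bound if and only if $\theta<2/3$. With error probability $o(1)$, the counting bound is attainable precisely up to $k=n/(\ln n)^{1/\ln2-o(1)}$. If the number of tests is capped rather than averaged, the threshold jumps to the M\'ezard--Toninelli bound at $\delta=\exp(-k^{1/2+o(1)})$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Group testing was introduced by Dorfman \cite{Dorfman}. Among $n$ individuals, $k$ are infected. A test is applied to a pool of individuals and is positive exactly if the pool contains an infected one. Since a test yields one bit, for $k=o(n)$ one needs at least about
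\[
\minf=\frac{k\ln(n/k)}{\ln 2}
\]
tests to find all infected individuals. Sequential testing attains this \emph{counting bound}. In a laboratory, however, tests are run in parallel stages, and each stage takes time. The basic model, already used by Dorfman, has two stages.

The literature gives two answers to the question of how many tests two stages require. M\'ezard and Toninelli \cite{MT} let individuals be infected independently with probability $k/n$ and demand that the algorithm never errs. They prove that asymptotically at least
\[
\mMT=\frac{k\ln(n/k)}{\ln^2 2}\approx1.44\,\minf
\]
tests are needed on average. Scarlett \cite{Scarlett} fixes the number $k\sim n^\theta$ of infected individuals, allows an error probability of $o(1)$, and shows that $(1+o(1))\minf$ tests suffice. Hahn-Klimroth and Loick \cite{HKL} achieve the same in polynomial time, using the spatially coupled design of \cite{CGHL}.

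These results leave open whether two stages really are as good as full adaptivity. Sequential testing identifies the infected individuals with certainty, and it does so at the counting bound for every $k=o(n)$. Can two stages do the same? If not, what do they cost? We answer both questions. The optimal number of tests takes all values between $\minf$ and $\mMT$, according to an explicit formula in the density and the error probability. Figure~\ref{fig} shows the zero-error case.

\begin{figure}
\begin{tikzpicture}
\begin{axis}[axis lines=left,xmin=0,xmax=1.03,ymin=0,ymax=2.25,width=13cm,height=6.5cm,
xlabel={$\theta$},xtick={0,0.4094,0.5809,0.6667,1},xticklabels={$0$,$0.41$,$0.58$,$2/3$,$1$},
ytick={1.4427,2.0814},yticklabels={$\ln^{-1}2$,$\ln^{-2}2$},
legend style={at={(0.5,1.05)},anchor=north,font=\footnotesize}]
\addplot[very thick,black] coordinates {(0,1.4427)(0.5809,0.6046)(0.6667,0.6938)(1,0)};
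\addlegendentry{two stages, zero error}
\addplot[thick,dotted,red] coordinates {(0,1.4427)(0.4094,0.8521)(1,2.0814)};
\addlegendentry{one stage, w.h.p.}
\addplot[dashed,gray] coordinates {(0,2.0814)(1,0)};
\addlegendentry{$\mMT$}
\addplot[dashed,blue] coordinates {(0,1.4427)(1,0)};
\addlegendentry{$\minf$}
\end{axis}
\end{tikzpicture}
\caption{Numbers of tests for $k\sim n^\theta$, in units of $n^\theta\ln n$. The solid line is the threshold of Corollary~\ref{cor_zero}. The one-stage threshold is from \cite{CGHL}.}\label{fig}
\end{figure}

\subsection{Results and notation}
Let $V$ be a set of $n$ individuals. The ground truth $\SIGMA\in\{0,1\}^V$ is a uniformly random vector of Hamming weight $k$, and $S=\SIGMA^{-1}(1)$ is the set of infected individuals. The number $k$ is known to the algorithm. Throughout,
\[
k\to\infty,\qquad L:=\ln(n/k)\to\infty,\qquad 0\le\delta=\delta(n)\to0 ,
\]
and w.h.p.\ means with probability $1-o(1)$. A test design is a family of subsets of $V$. A two-stage algorithm applies one design, chooses a second design of any size in view of the results, applies it, and outputs an estimate of $\SIGMA$. Algorithms may be randomised. Define
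\begin{equation}\label{eq_def}
\Lambda=\min\Big\{L,\ \tfrac12\ln k,\ \ln\ln\frac k\delta\Big\},\qquad
\mtwo=k\max\Big\{\frac{L}{\ln2},\frac{\Lambda}{\ln^22}\Big\},
\end{equation}
where the last term of the minimum is infinite for $\delta=0$. Note that $\Lambda\to\infty$. Our main result is the following.

\begin{theorem}\label{thm_main}
Let $\eps>0$ and let $n$ be large.
\begin{enumerate}[(i)]
\item There is a polynomial-time two-stage algorithm with error probability at most $\delta$ that uses at most $(1+\eps)\mtwo$ tests in expectation.
\item Every two-stage algorithm with error probability at most $\delta$ uses at least $(1-\eps)\mtwo$ tests in expectation.
\end{enumerate}
\end{theorem}

In \cite{HKL,Scarlett} the number of tests is capped rather than averaged. Let $m_{\mathrm{cap}}$ be the least $m$ such that some two-stage algorithm has error probability at most $\delta$ and never uses more than $m$ tests.

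\begin{theorem}\label{thm_cap}
Fix $\eta>0$.
\begin{enumerate}[(i)]
\item If $\ln(1/\delta)\le k^{1/2-\eta}$, then $m_{\mathrm{cap}}\sim\mtwo$.
\item If $k^{1/2+\eta}\le\ln(1/\delta)\le k$ and $k\ge n^\eta$, then $m_{\mathrm{cap}}\sim\mMT$.
\end{enumerate}
In both cases, for any $\eps>0$, a polynomial-time algorithm gets by with $(1+\eps)m_{\mathrm{cap}}$ tests.
\end{theorem}

Setting $\delta=0$ in Theorem~\ref{thm_main} gives the price of certainty.

\begin{corollary}\label{cor_zero}
Let $k\sim n^\theta$ with $0<\theta<1$. The optimal expected number of tests of a two-stage algorithm that never errs is $(c_\theta+o(1))n^\theta\ln n$, where
\[
c_\theta=\begin{cases}(1-\theta)/\ln2&\text{if }\theta\le\theta^*,\\ \theta/(2\ln^22)&\text{if }\theta^*\le\theta\le2/3,\\ (1-\theta)/\ln^22&\text{if }\theta\ge2/3,\end{cases}
\qquad \theta^*=\frac{2\ln2}{1+2\ln2}\approx0.58 .
\]
\end{corollary}

For recovery w.h.p.\ we may assume that $\delta\ge1/k$, so that $\Lambda\sim\min\{L,\ln\ln k\}$. Theorem~\ref{thm_cap}(i) therefore shows exactly how far the theorem of \cite{HKL,Scarlett} extends.

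\begin{corollary}\label{cor_dense}
Two stages can recover $\SIGMA$ w.h.p.\ with $(1+o(1))\minf$ tests if and only if $k\le n/(\ln n)^{1/\ln2-o(1)}$. For $k\sim n/\ln^\alpha n$ with $\alpha>0$, the optimal number of tests is asymptotic to $\max\{1,\min\{1,1/\alpha\}/\ln2\}\cdot\minf$.
\end{corollary}

These gaps close as soon as a third stage is allowed.

\begin{theorem}\label{thm_three}
For any $\eps>0$ and large $n$ there is a polynomial-time three-stage algorithm that never errs and uses at most $(1+\eps)\minf$ tests in expectation.
\end{theorem}

Formula \eqref{eq_def} has the following interpretation. Call an individual \emph{disguised} if each of its tests contains another infected individual. A first stage of $k\lambda/\ln^22$ tests leaves a fraction of at least about $e^{-\lambda}$ of the population disguised. Thus about $j=ke^{-\lambda}$ infected individuals hide among $ne^{-\lambda}$ candidates. Up to factors of order $L$, the second stage can afford $k$ tests. It can test all $ne^{-\lambda}$ candidates, or use a worst-case design with about $j^2$ tests, or use a random design with about $j\ln(k/\delta)$ tests. These three options give the three terms of $\Lambda$. We show that nothing else does better.

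The main difficulty lies in the upper bound. An algorithm that never errs cannot rely on its first estimate being good w.h.p. It needs a proof, from the test results alone, that at most $j$ infected individuals have been missed. We construct a design on which a linear program supplies such a proof with the optimal number of tests.

\subsection{Related work}
The asymptotics of zero-error two-stage testing under the i.i.d.\ prior were studied by Berger and Levenshtein \cite{BL} and by M\'ezard and Toninelli \cite{MT}; see \cite{AldridgeCons} for the linear regime. Under that prior, a second stage that never errs can do no better than test every undetermined individual separately. This reduction fails when $k$ is known or errors are allowed. To the best of our knowledge, no lower bound beyond $\minf$ has been published for unrestricted two-stage algorithms in the setting of Theorem~\ref{thm_main}. On the algorithmic side, Damaschke and Muhammad \cite{DM} reach $\minf$ with zero error in four stages. These results are surveyed in \cite[Section~5.2]{AJS}. The one-stage threshold for recovery w.h.p.\ was found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} for $k\sim n^\theta$, and by Bay, Price and Scarlett \cite{BPS} for general $k$.

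Our proofs use several earlier ideas. The plan of following an approximate first stage by a cheap second stage is due to Scarlett \cite{Scarlett} and is also followed in \cite{HKL}. Concatenated designs go back to Kautz and Singleton \cite{KS}, and linear programs have been used as group testing decoders before, e.g.\ in \cite{CJSA}. Our combination of constant-size inner designs, an expander and a linear program over local solutions is modelled on the capacity-achieving codes of Feldman and Stein \cite{FS}. The sorting argument in Lemma~\ref{lem_weak} is adapted from Berinde et al.\ \cite{BGIKS}. In the lower bound, the FKG estimate for disguised individuals comes from \cite{MT,Aldridge}, and the pruning of large degrees and the coupling with an i.i.d.\ set are as in \cite{CGHL}. Lemma~\ref{lem_one} is a variant, for general error probabilities, of the one-stage lower bounds of \cite{BPS,DR}.

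\section{Proof of Theorem~\ref{thm_main}(i)}\label{sec_upper}

We fix $0<\eps\le1/10$ and prove the bound with $1+6\eps$ in place of $1+\eps$. Implicit constants may depend on $\eps$. In this section and the next, $S$ is an arbitrary fixed set of size $k$, and all randomness comes from the designs. The key to the algorithm is the following proposition, which we prove in Section~\ref{sec_cert}.

\begin{proposition}\label{prop_cert}
Let $1\le j=o(k)$ be an integer. There is an efficiently samplable random design with at most
\[
(1+4\eps)\,k\max\Big\{\frac L{\ln2},\frac{\ln(k/j)}{\ln^22}\Big\}
\]
tests, and a polynomial-time algorithm that computes from its results a set $T$ of $k$ individuals and an integer $0\le J\le k$, such that
\begin{enumerate}[(i)]
\item $|S\setminus T|\le J$ holds with certainty, and
\item $\pr[J>144j/\eps^3]\le e^{-j}$ for large $n$.
\end{enumerate}
\end{proposition}

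In the second stage we use the {\tt COMP} rule, which declares an individual healthy exactly if it lies in a negative test.

\begin{lemma}\label{lem_comp}
Suppose that a population of at most $n$ individuals contains at most $J$ infected ones.
\begin{enumerate}[(i)]
\item For $0<\rho<1$ there is a random design with $\lceil e(J+1)\ln(1/\rho)\rceil$ tests in which each healthy individual lies in a negative test with probability at least $1-\rho$.
\item \textup{(Porat and Rothschild \cite{PR})} A design with $O((J+1)^2\ln n)$ tests in which every healthy individual always lies in a negative test can be constructed deterministically in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (i)]
Put each individual into each test independently with probability $1/(J+1)$. A given test contains a given healthy individual and is negative with probability at least $\frac1{J+1}(1-\frac1{J+1})^J\ge\frac1{e(J+1)}$.
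\end{proof}

When $\Lambda=L$ we have $\mtwo=\mMT$, and the classical scheme is optimal (cf.\ \cite{JAS,MT}). We include its analysis because we need a tail bound later.

\begin{lemma}\label{lem_MT}
There is a polynomial-time two-stage algorithm that never errs and whose first stage has $(1+\eps+o(1))\mMT$ tests. Its second stage has at most $2k$ tests in expectation, and at most $2k$ tests with probability $1-e^{-\omega(k)}$.
\end{lemma}

\begin{proof}
Let $w=\lceil(1+\eps)L/\ln2\rceil$. Each individual chooses $w$ out of $m=\lceil kw/\ln2\rceil$ tests uniformly with replacement. In the second stage, everybody who lies in no negative test is tested individually.

The expected fraction of positive tests is $1/2+o(1)$. By the bounded differences inequality, this fraction is at most $2^{-1/(1+\eps/2)}$ with probability $1-e^{-\Omega(kL)}$. Given such results, the healthy individuals reach the second stage independently, each with probability at most $2^{-w/(1+\eps/2)}=o(k/n)$. Hence their number has mean $o(k)+ne^{-\Omega(kL)}=o(k)$, and it exceeds $k$ with probability $e^{-\omega(k)}$.
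\end{proof}

If $\Lambda<L$, we put $j=\lceil ke^{-(1+\eps)\Lambda}\rceil$, so that $k^{(1-\eps)/2}\le j=o(k)$, and proceed as follows.

\subsection*{Stage 1: a certified estimate}
Apply Proposition~\ref{prop_cert} to obtain $T$ and $J$.

\subsection*{Stage 2a: individual tests on $T$}
Test each of the $k$ members of $T$ separately.

\subsection*{Stage 2b: {\tt COMP} on $V\setminus T$}
If $\Lambda=\frac12\ln k$, apply the design of Lemma~\ref{lem_comp}(ii) to $V\setminus T$. Otherwise $\Lambda=\ln\ln(k/\delta)$, and we apply the design of Lemma~\ref{lem_comp}(i) with $\rho=\delta/(2n)$. In either case, decode by {\tt COMP}.

\begin{proof}[Proof of Theorem~\ref{thm_main}(i)]
Since $k=o(\mtwo)$, Lemma~\ref{lem_MT} settles the case $\Lambda=L$. Let $\Lambda<L$. Stages 2a and 2b run in parallel. By Proposition~\ref{prop_cert}(i), the set $V\setminus T$ always contains at most $J$ infected individuals. So the algorithm never errs if $\Lambda=\frac12\ln k$, and errs with probability at most $\delta/2$ otherwise.

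Stage 1 uses at most $(1+4\eps)(1+\eps)\mtwo$ tests. Since $J\le k$ and $j\ge k^{1/3}$, Proposition~\ref{prop_cert}(ii) gives $\Erw[(J+1)^2]=O(j^2)$. If $\Lambda=\frac12\ln k$, the expected cost of Stage 2b is
\[
O(j^2\ln n)=O\big(k^{1-\eps}(L+\ln k)\big)=o(kL).
\]
Otherwise it is $O(j\ln(2n/\delta))=O(j(L+e^\Lambda))=o(kL)$. The total is at most $(1+6\eps)\mtwo$.
\end{proof}

\section{Proof of Proposition~\ref{prop_cert}}\label{sec_cert}

The design consists of many copies of one inner design of constant size. We use the constants
\[
\gamma=\eps^2/16,\qquad\zeta=\eps^3/160 .
\]

\subsection{The inner design}
For a large integer $t$ let
\[
K=t^2,\qquad Q=K2^t,\qquad M=\lceil(1+2\eps)Kt\rceil .
\]
An \emph{inner design} assigns to each \emph{label} $v\in[Q]$ a set of tests $\partial v\subseteq[M]$. For a set or multiset $A$ of labels write $\partial A=\bigcup_{v\in A}\partial v$. Call a multiset $A$ \emph{rigid} if it has no repeated label and
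\begin{equation}\label{eq_rigid}
|A'\setminus A|\ge(1+\eps)|A\setminus A'|\qquad\text{for all }A'\subseteq[Q]\text{ with }\partial A'=\partial A .
\end{equation}
Let $\vA$ be a multiset of $\mathrm{Po}(K)$ independent uniform labels, and let $\vv$ be a further independent uniform label.

\begin{lemma}\label{lem_inner}
For all large $t$ there is an inner design with
\[
\pr[\partial\vv\subseteq\partial\vA]<\pi_0:=e^{-(1+\eps)t\ln^22},\qquad
\pr[\vA+\vv\text{ is not rigid}]<\pi_1:=4^{-1/\gamma}.
\]
\end{lemma}

\begin{proof}
In this proof asymptotics refer to $t\to\infty$. Let each label choose $w=\lfloor M\ln2/K\rfloor$ tests uniformly with replacement. Note that $w\sim(1+2\eps)t\ln2$ and $w<t$. By Markov's inequality it suffices to show that, averaged over this design, the two probabilities are $o(\pi_0)$ and $o(1)$.

With probability $1-e^{-\Omega(t^{3/2})}$ the size of $\vA$ is within $t^{-1/4}K$ of $K$. For a fixed set $A_0$ of at most $2K$ labels, the bounded differences inequality with deviation $t^{-1/4}M$ shows that
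\begin{equation}\label{eq_cover}
M-|\partial A_0|=\big(2^{-|A_0|/K}+o(1)\big)M\qquad\text{with probability }1-e^{-\Omega(t^{5/2})}.
\end{equation}
Moreover, $\pr[\vv\in\vA]\le K/Q=2^{-t}$. The first probability is therefore at most
\[
e^{-\Omega(t^{3/2})}+2^{-t}+(1/2+o(1))^w=2^{-(1-o(1))w}=o(\pi_0).
\]

We turn to rigidity. With probability $1-o(1)$, the multiset $A=\vA+\vv$ consists of $(1+o(1))K$ distinct labels. Fix such an $A$. For $R\subseteq A$ let $U_R=\partial A\setminus\partial(A\setminus R)$. Since $A$ has $e^{O(t^2)}$ subsets, with probability $1-o(1)$ the estimate in \eqref{eq_cover} holds for all $A_0\subseteq A$. Once it holds for $A\setminus\{v\}$, each of the $w$ choices of $v$ hits a new test with conditional probability at least $1/2-o(1)$. By the Chernoff bound and a union bound, with probability $1-o(1)$ we thus also have $|U_{\{v\}}|\ge w/3$ for all $v\in A$. Fix the tests of the labels in $A$ so that both properties hold.

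Let $\nu=M-|\partial A|\sim M/2$. We claim that, uniformly over $R\subseteq A$ with $r=|R|\ge1$,
\begin{equation}\label{eq_binom}
\log_2\binom{\nu+|U_R|}{|U_R|}\ge(1-o(1))\frac{Mr}K .
\end{equation}
Suppose first that $r\le K/16$. The sets $U_{\{v\}}$ are disjoint, so $|U_R|\ge u_0:=\lceil rw/3\rceil$, and $\nu/u_0\ge2K/r\ge32$. The left-hand side of \eqref{eq_binom} increases with $|U_R|$. It is therefore at least $u_0\log_2(\nu/u_0)\ge5rw/3\ge Mr/K$.

Now suppose that $r>K/16$, and put $y=2^{-r/K}\ge1/2-o(1)$. By \eqref{eq_cover}, $\nu+|U_R|\sim M/(2y)$. So the left-hand side equals $Mh(y)/(2y)+o(M)$, where $h$ is the binary entropy in bits. On $[1/2,1]$ the function $y\ln y-(1-y)\ln(1-y)$ is concave and vanishes at both ends. Hence $h(y)\ge2y\log_2(1/y)$ on this interval, and \eqref{eq_binom} follows.

A violation of \eqref{eq_rigid} has the form $A'=(A\setminus R)\cup R'$ with $|R|=r\ge1$, $R'\cap A=\emptyset$ and $|R'|<(1+\eps)r$. It requires $\partial R'\setminus\partial(A\setminus R)=U_R$. The left-hand side is a random subset of the $\nu+|U_R|$ tests outside $\partial(A\setminus R)$, and its law is invariant under permutations of these tests. By \eqref{eq_binom} it equals $U_R$ with probability at most $2^{-(1+2\eps-o(1))tr}$. For each $r$ there are at most $(2K)^r(Q+1)^{(1+\eps)r}=2^{(1+\eps+o(1))tr}$ pairs $(R,R')$. The sum over $r\ge1$ is $o(1)$.
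\end{proof}

From now on $t=t(\eps)$ is a sufficiently large constant, and an inner design as in Lemma~\ref{lem_inner} is fixed.

\subsection{The design and the linear program}
The design has $D$ \emph{layers} with $B$ \emph{blocks} each, where
\[
D=\Big\lceil\frac{1+\eps}t\max\Big\{\frac L{\ln2},\frac{\ln(k/j)}{\ln^22}\Big\}\Big\rceil,\qquad B=\lceil k/K\rceil .
\]
Every block has its own copy of the $M$ tests of the inner design. A \emph{slot} is a pair $(b,v)$ of a block and a label. In each layer, each individual independently chooses a uniformly random slot $(b,v)$ and joins the tests $\partial v$ of block $b$. Since $D,B\to\infty$, the number $DBM$ of tests satisfies the bound in Proposition~\ref{prop_cert}.

Call $A\subseteq[Q]$ \emph{consistent} with a block $b$ if $\partial A$ is the set of positive tests of $b$. Let $\cP$ be the set of all $z\in[0,1]^V$ with $\sum_xz_x=k$ for which every block $b$ carries a probability distribution $\mu_b$ on its consistent sets such that
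\begin{equation}\label{eq_LP}
\mu_b(v):=\sum_{A\ni v}\mu_b(A)\le\sum_{x\text{ in slot }(b,v)}z_x\qquad\text{for all }v\in[Q].
\end{equation}
As $Q$ is a constant, this is a system of linear inequalities of polynomial size. We always have $\SIGMA\in\cP$: let $\mu_b$ be the point mass on the set of labels of the infected individuals in $b$. The algorithm has two steps.
\begin{enumerate}[1.]
\item Find a point $z^*\in\cP$, and let $T$ index its $k$ largest entries.
\item Compute $J=\lfloor\max_{z\in\cP}\sum_{x\notin T}z_x\rfloor$.
\end{enumerate}
Proposition~\ref{prop_cert}(i) follows from $\SIGMA\in\cP$. For (ii) we show that the whole polytope $\cP$ is close to $\SIGMA$.

\subsection{Exceptional individuals}
Call a block rigid if the multiset of labels of its infected individuals is rigid. A test is \emph{private} to $x\in S$ if $x$ is its only infected member. We consider four exceptional sets:
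\begin{itemize}
\item $F$: the healthy individuals that share their slot with an infected individual in at least $(1-\eps/2)D$ layers;
\item $W_0$: the infected individuals that have a private test in fewer than $\eps D/2$ layers;
\item $W_1$: the infected individuals whose block is not rigid in at least $\gamma D$ layers;
\item $W_2$: the infected individuals that, in at least $\gamma D$ layers, lie in a rigid block and share their slot with a member of $F$.
\end{itemize}

The next lemma controls $W_0$ and $W_1$. Let $\cB$ be a fixed set of pairs of a label and a multiset of labels. Call $x\in S$ \emph{bad} in a layer if its label, paired with the multiset of labels of the other infected individuals in its block, lies in $\cB$.

\begin{lemma}\label{lem_local}
Let $\pi,\beta\in(0,1)$ be constants with $\pr[(\vv,\vA)\in\cB]<\pi$, and let $1\le r=o(k)$ be an integer. For large $n$, the probability that at least $r$ individuals are each bad in at least $\beta D$ layers is at most $(ek2^D\pi^{\beta D}/r)^r$.
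\end{lemma}

\begin{proof}
Fix a layer and a set $R\subseteq S$ with $1\le|R|\le r$. We show that all members of $R$ are bad in this layer with probability at most $\pi^{|R|}$. Since the layers are independent, the lemma then follows by a union bound over the $\binom kr$ sets of individuals and the at most $2^{Dr}$ choices of their bad layers.

Choose a constant $\pi'$ with $\pr[(\vv,\vA)\in\cB]<\pi'<\pi$. Expose the slots of $S\setminus R$, and let $A_b$ be the multiset of their labels in block $b$. Mark the slot $(b,v)$ if $(v,A_b)\in\cB$. The size of $A_b$ is $\mathrm{Bin}(k-|R|,1/B)$, which tends to $\mathrm{Po}(K)$ in total variation, uniformly in $R$. Moving one individual changes the fraction of marked slots by at most $2/B$. By the bounded differences inequality, this fraction is at most $\pi'$ with probability $1-e^{-\Omega(k)}$. Assume this.

Now expose the slots of $R$ in a fixed order. Let $R'$ be the set of members of $R$ that share their block with another member of $R$. If all of $R$ is bad, then every member of $R\setminus R'$ chooses a marked slot. Also, at least half of the members of $R'$ choose a block that an earlier member of $R'$ has chosen. For a fixed set $R'$ these two events are independent, with probabilities at most $\pi'^{|R\setminus R'|}$ and $2^{|R'|}(r/B)^{|R'|/2}$. Summing over $R'$, we obtain the bound
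\[
\big(\pi'+2\sqrt{r/B}\big)^{|R|}+e^{-\Omega(k)}\le\pi^{|R|},
\]
where we used $r/B=o(1)$ and $\pi^{|R|}=e^{-o(k)}$.
\end{proof}

For $U\subseteq V$, let $\rep(U)$ be $D|U|$ minus the number of blocks that contain a member of $U$. Given any order of $U$, call a pair $(x,b)$ with $x\in U$ in block $b$ a \emph{repeat} if $b$ also contains an earlier member of $U$. Then $\rep(U)$ is the number of repeats. Put
\[
s=\lceil\max\{j,k/L\}\rceil,\qquad u=\lceil s/\zeta\rceil=o(k),\qquad W=W_1\cup W_2 .
\]

\begin{lemma}\label{lem_good}
With probability $1-e^{-\omega(j)}$ we have $|W_0|\le j$, $|W|\le u$, and
\begin{equation}\label{eq_exp}
\rep(U)\le\zeta D|U|+Dj\qquad\text{for all }U\subseteq V\text{ with }|U|\le2u .
\end{equation}
\end{lemma}

\begin{proof}
Since $t$ is large, $2\pi_0^{1-\eps/2}\le e^{-t\ln^22}$. Lemmas~\ref{lem_inner} and~\ref{lem_local} therefore give
\begin{align*}
\pr[|W_0|\ge j]&\le\big(e(k/j)e^{-Dt\ln^22}\big)^j\le\big(e(j/k)^\eps\big)^j=e^{-\omega(j)},\\
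\pr[|W_1|\ge s]&\le\big(eL2^{-D}\big)^s=e^{-\omega(s)},
\end{align*}
where we used $D\ge L/t$.

In each layer, the infected individuals occupy at most a fraction $k/(BQ)\le2^{-t}$ of the slots. Given their slots, the healthy individuals thus belong to $F$ independently, each with probability at most $2^D2^{-t(1-\eps/2)D}\le e^{-(1+\eps/4)L}$. Hence $\pr[|F|\ge s]\le(eLe^{-\eps L/4})^s=e^{-\omega(s)}$. A slot of a rigid block holds at most one infected individual, so double counting gives $\gamma D|W_2|\le D|F|$. Outside the above events, $|W|\le s+s/\gamma\le u$.

Inequality \eqref{eq_exp} is trivial for $|U|\le j$. Let $j<|U|=i\le2u$, and expose the $Di$ block choices of $U$ one at a time. Each is a repeat with conditional probability at most $i/B\le Ki/k$. So the probability that some $U$ of size $i$ has $\rep(U)>\zeta Di$ is at most
\[
\binom ni2^{Di}\Big(\frac{Ki}k\Big)^{\zeta Di}\le\Big[\frac{ek}i\,(2e^t)^D\Big(\frac{Ki}k\Big)^{\zeta D}\Big]^i .
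\]
Since $i/k\le2u/k\to0$ and $D\to\infty$, the bracket is $o(1)$ uniformly in $i$. The sum over $i>j$ is $e^{-\omega(j)}$.
\end{proof}

\subsection{The polytope is small}
Fix $z\in\cP$ with corresponding distributions $\mu_b$. Since $\sum_xz_x=k=|S|$, we may define
\[
\Delta=\sum_{x\in S}(1-z_x)=\sum_{y\notin S}z_y,\qquad\Delta_W=\sum_{x\in W}(1-z_x).
\]
We show that rigidity forces $W$ to carry a constant fraction of $\Delta$, while expansion prevents this unless $\Delta=O(j)$.

\begin{lemma}\label{lem_strong}
We have $\Delta\le8\Delta_W/\eps^2$.
\end{lemma}

\begin{proof}
Let $b$ be a rigid block and $A$ the set of labels of its infected individuals. Averaging \eqref{eq_rigid} over $A'\sim\mu_b$ gives
\begin{equation}\label{eq_block}
(1+\eps)\sum_{v\in A}(1-\mu_b(v))\le\sum_{v\notin A}\mu_b(v).
\end{equation}
By \eqref{eq_LP}, the right-hand side is at most the sum of $z_y$ over the healthy $y$ in $b$ whose slot holds no infected individual. All terms on the left are non-negative. We drop those whose slot contains a member of $F$. Each remaining slot $(b,v)$ holds exactly one infected individual $x$, and \eqref{eq_LP} gives
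\[
1-\mu_b(v)\ge(1-z_x)-\sum_{y\notin S\text{ in slot }(b,v)}z_y .
\]
Now sum \eqref{eq_block} over all rigid blocks and move all terms $z_y$ to the right. Every $x\in S\setminus W$ is retained in at least $(1-2\gamma)D$ layers, so
\[
(1+\eps)(1-2\gamma)D(\Delta-\Delta_W)\le\sum_{y\notin S}c_yz_y .
\]
A layer contributes at most $1$ to $c_y$ if the slot of $y$ holds no infected individual. Otherwise it contributes at most $1+\eps$ if $y\notin F$, and nothing if $y\in F$. By the definition of $F$, in all cases $c_y\le D+\eps(1-\eps/2)D$. As $(1+\eps)(1-2\gamma)\ge1+\eps-\eps^2/4$, we obtain
\[
(1+\eps-\eps^2/4)(\Delta-\Delta_W)\le(1+\eps-\eps^2/2)\Delta .
\]
Thus $\eps^2\Delta/4\le2\Delta_W$.
\end{proof}

\begin{lemma}\label{lem_weak}
On the event of Lemma~\ref{lem_good} we have $\Delta_W\le(10\zeta\Delta+3j)/\eps$.
\end{lemma}

\begin{proof}
Suppose that $x\in S$ has a private test $a$ in block $b$. Every consistent set contains a label $v$ with $a\in\partial v$. By \eqref{eq_LP}, the members of $a$ therefore have total $z$-weight at least $1$. Hence
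\begin{equation}\label{eq_private}
1-z_x\le\sum_{y\notin S\text{ in block }b}z_y .
\end{equation}
Give each $x\in W$ the weight $1-z_x$ and each healthy $y$ the weight $z_y$. A pair of an individual and one of its blocks inherits the weight of the individual. Sort the healthy individuals by decreasing weight and cut them into consecutive groups $Y_0,Y_1,\dots$ of size $u$, the last one possibly smaller.

Call $(y,b)$ a \emph{tail pair} if $y\in Y_i$ for some $i\ge1$, $y$ lies in block $b$, and $b$ contains a member of $W$. Ordering $W$ before $Y_i$, we see that $Y_i$ has at most $\rep(W\cup Y_i)\le2\zeta Du+Dj\le3\zeta Du$ tail pairs. Each of them has weight at most $u^{-1}\sum_{y\in Y_{i-1}}z_y$. So all tail pairs together have weight at most $3\zeta D\Delta$.

Next order $W\cup Y_0$ by decreasing weights $1\ge f_1\ge f_2\ge\dots\ge f_p$, and put $f_{p+1}=0$. By \eqref{eq_exp}, the first $i$ individuals have at most $\zeta Di+Dj$ repeats. By summation by parts, the repeats of this order have total weight at most
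\[
\sum_{i=1}^p(\zeta Di+Dj)(f_i-f_{i+1})=\zeta D\sum_{i=1}^pf_i+Djf_1\le2\zeta D\Delta+Dj .
\]

Finally, consider the pairs $(x,b)$ such that $x\in W\setminus W_0$ has a private test in $b$. Such a pair is either a repeat, or $x$ is the first member of $W\cup Y_0$ in $b$. In the second case every healthy individual in $b$ forms a repeat or a tail pair with $b$. By \eqref{eq_private}, the weight of $(x,b)$ is at most the total weight of these healthy pairs. The second case occurs at most once per block, so no repeat or tail pair is charged twice. Consequently
\[
\frac{\eps D}2\sum_{x\in W\setminus W_0}(1-z_x)\le5\zeta D\Delta+Dj .
\]
The members of $W_0$ add at most $j$ to $\Delta_W$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_cert}]
It remains to prove (ii). Assume the event of Lemma~\ref{lem_good}. By Lemmas~\ref{lem_strong} and~\ref{lem_weak} and the choice of $\zeta$, every $z\in\cP$ satisfies $\Delta\le\Delta/2+24j/\eps^3$. That is, $\Delta\le\Delta^*:=48j/\eps^3$. Since $T$ indexes the $k$ largest entries of $z^*$, we have $\sum_{x\notin T}z^*_x\le\sum_{x\notin S}z^*_x\le\Delta^*$. Hence
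\[
|S\setminus T|\le\sum_{x\in S}(1-z^*_x)+\sum_{x\notin T}z^*_x\le2\Delta^* .
\]
For every $z\in\cP$ it follows that $\sum_{x\notin T}z_x\le|S\setminus T|+\sum_{y\notin S}z_y\le3\Delta^*$. So $J\le144j/\eps^3$.
\end{proof}

\section{Proof of Theorem~\ref{thm_main}(ii)}\label{sec_lower}

We count disguised individuals twice. The first count shows that any first stage leaves a uniformly random group testing instance about which it reveals nothing. The second shows that the second stage is too small to solve that instance.

For a design and a set $X\subseteq V$, let $C(X)$ be the set of individuals outside $X$ all of whose tests meet $X$. If $X$ is infected, the test results do not depend on which members of $C(X)$ are infected.

\begin{lemma}\label{lem_disg}
Consider any design with $m=o(n)$ tests on $n$ individuals. Let $X$ contain each individual independently with probability $q=o(1)$, and let $\lambda\ge\max\{1,m\ln^22/(qn)\}$.
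\begin{enumerate}[(i)]
\item We have $\Erw|C(X)|\ge ne^{-(1+o(1))\lambda}$. For large $n$ there are distinct individuals $x,y$ with $\pr[x,y\in C(X)]\ge e^{-3\lambda}$.
\item If $qn\ge n^c$ and $\lambda\le(\frac12-c)\ln(qn)$ for a constant $c>0$, then $|C(X)|\ge ne^{-(1+o(1))\lambda}$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V'$ be the set of individuals that lie in no test of size at most two. Then $|V'|\ge n-2m\sim n$. For $x\in V'$ put $\ell_x=-\sum_{a\ni x}\ln(1-(1-q)^{|a|-2})$. The events that given tests meet $X$ are increasing. Applying the FKG inequality conditionally on $x\notin X$, or on $x,y\notin X$, we find for distinct $x,y\in V'$ that
\[
\pr[x\in C(X)]\ge(1-q)e^{-\ell_x},\qquad\pr[x,y\in C(X)]\ge(1-q)^2e^{-\ell_x-\ell_y}.
\]
For a test with $|a|\ge3$ write $\xi=(1-q)^{|a|-2}$. Then $(|a|-2)q\le\ln(1/\xi)$ and $1-\xi\ge q$. Since $\ln\xi\,\ln(1-\xi)\le\ln^22$ on $(0,1)$,
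\[
-|a|\ln(1-\xi)\le\frac{\ln\xi\,\ln(1-\xi)}q+2\ln\frac1q\le(1+o(1))\frac{\ln^22}q .
\]
Summing over the tests gives $\sum_{x\in V'}\ell_x\le(1+o(1))\lambda n$. Jensen's inequality yields the first assertion. For the second, take the two individuals with the smallest values $\ell_x$.

(ii) W.h.p.\ every test with more than $\Gamma=2q^{-1}\ln n$ members meets $X$. Delete these tests. The remaining ones have total size at most $m\Gamma=O(n\ln^2n)$, so only $o(n)$ individuals lie in more than $\ln^3n$ of them. Delete these individuals too, and let $C'$ be the analogue of $C(X)$ in the resulting design. Then $C'\subseteq C(X)$ w.h.p., and (i) gives $\Erw|C'|\ge ne^{-(1+o(1))\lambda}$.

Adding one individual to $X$ changes $|C'|$ by at most $1+\Gamma\ln^3n$. By the Efron--Stein inequality, $\operatorname{Var}|C'|\le qn(1+\Gamma\ln^3n)^2=O(q^{-1}n\ln^8n)$. Hence
\[
\frac{\operatorname{Var}|C'|}{(\Erw|C'|)^2}=O\Big(\frac{e^{(2+o(1))\lambda}\ln^8n}{qn}\Big)=o(1),
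\]
and Chebyshev's inequality completes the proof.
\end{proof}

To \emph{complete} $X$ to a set of size $k$ means to add $k-|X|$ further individuals uniformly at random. If $|X|>k$, we draw a fresh uniform $k$-set instead. By symmetry, the result is a uniformly random $k$-set.

\begin{lemma}\label{lem_one}
Let $N\to\infty$ and $N^c\le j=o(N)$ for a constant $c>0$. Let $m=o(N)$ and $\max\{1,m/j\}\le d=o(j)$. Any one-stage algorithm that uses $m$ tests to find a uniformly random $j$-subset of $N$ individuals errs with probability at least $e^{-4d}/(2N)$ for large $N$. If $d=o(\ln j)$, it errs with probability at least $1/2-o(1)$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic. Draw $X$ with $q=j/(2N)$ and complete it to a set $I$ of size $j$. Since $2\ln^22<1$, Lemma~\ref{lem_disg} applies with $\lambda=d$. Also, $|X|\le3j/4$ with probability $1-e^{-\Omega(j)}$.

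Let $x,y$ be as in Lemma~\ref{lem_disg}(i). With probability at least $e^{-3d}-e^{-\Omega(j)}\ge e^{-4d}$ we have $x,y\in C(X)$ and $|X|<j$. Fix such an $X$. Exchanging $x$ and $y$ pairs the completions that contain $x$ but not $y$ with those that contain $y$ but not $x$. Paired sets are equally likely and give the same results, so the algorithm errs on at least one of the two. The conditional error probability is thus at least $\pr[x\in I,\,y\notin I\mid X]\ge1/(2N)$.

If $d=o(\ln j)$, then w.h.p.\ $|C(X)|\ge Nj^{-o(1)}$ by Lemma~\ref{lem_disg}(ii), and the completion adds at least $j/4$ individuals. So w.h.p.\ $I$ meets $C(X)$. As $j=o(N)$, w.h.p.\ it does not contain $C(X)$. Given $X$ and $I\setminus C(X)$, the set $I$ is then uniform on at least two sets with the same test results.
\end{proof}

Lemma~\ref{lem_one} applies in particular to the best algorithm with the given parameters, so its bounds are uniform over all algorithms.

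\begin{proof}[Proof of Theorem~\ref{thm_main}(ii)]
We first recall the counting bound. For fixed coins, the possible strings of test results of an algorithm form a prefix-free set. So at most $2^m$ configurations are correctly identified with at most $m$ tests. Since $\delta=o(1)$, the algorithm uses at least $(1-o(1))\log_2\binom nk\ge(1-o(1))\minf$ tests w.h.p., and hence in expectation.

Now suppose that for a small constant $\eps>0$, along a subsequence, some algorithm with error probability at most $\delta$ uses at most $(1-3\eps)\mtwo$ tests in expectation. By the counting bound, eventually $\mtwo=k\Lambda/\ln^22$. Thus
\begin{equation}\label{eq_range}
L\ln2\le\Lambda\le\min\{L,\tfrac12\ln k\},\qquad\text{and in particular }n\le k^2 .
\end{equation}
By Markov's inequality, with probability at least $\eps$ over the coins, the expected number of tests is at most $(1-2\eps)k\Lambda/\ln^22$. So there is a deterministic algorithm with this bound and with error probability at most $\delta/\eps$. Its first stage has at most $(1-2\eps)k\Lambda/\ln^22=o(n)$ tests.

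Draw $X$ with $q=(1-\eps/2)k/n$ and complete it to $S$. Lemma~\ref{lem_disg}(ii) applies to the first stage with $\lambda=(1-3\eps/2)\Lambda$. Hence w.h.p.
\[
|C(X)|\ge N:=\big\lceil ne^{-(1-\eps)\Lambda}\big\rceil .
\]
Let $C^*$ consist of the first $N$ members of $C(X)$ in a fixed order, and put $j=|S\cap C^*|$. W.h.p.\ $k-|X|\sim\eps k/2$. Given $X$, the variable $j$ is hypergeometric. Therefore w.h.p.
\[
j\sim\frac\eps2ke^{-(1-\eps)\Lambda}\ge\frac\eps2k^{(1+\eps)/2}.
\]
By Markov's inequality, the second stage has at most $m:=\lceil5kL\rceil$ tests with probability at least $1/2$. All these events hold together with probability at least $1/2-o(1)$.

Condition on $X$ and $S\setminus C^*$. This determines $j$, the results of the first stage, and hence the second design. Assume that the above events hold. The set $S\cap C^*$ is a uniformly random $j$-subset of $C^*$. A test of the second stage is either positive because it meets $S\setminus C^*$, or it acts as a test on $C^*$. The second stage thus yields a one-stage algorithm with at most $m$ tests for $j$ infected individuals among $N$.

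We check the assumptions of Lemma~\ref{lem_one} using \eqref{eq_range}. We have $N\ge ke^{\eps L}$, so $m=o(N)$ and $j=o(N)$. Further, $j\ge\sqrt k\ge N^{1/4}$. Finally, $m/j=O(Le^{(1-\eps)\Lambda})$ and $L=O(\Lambda)$, so we may take
\[
d=e^{(1-\eps/2)\Lambda}\le\min\big\{\sqrt k,\ \ln^{1-\eps/2}(k/\delta)\big\},
\]
which is $o(j)$. Passing to a further subsequence, we are in one of three cases.
\begin{itemize}
\item If $\delta=0$, Lemma~\ref{lem_one} shows that the error probability is positive.
\item If $\delta\ge k^{-3}$, then $d=o(\ln j)$, and the error probability is at least $1/4-o(1)$.
\item If $0<\delta<k^{-3}$, then $d=o(\ln(1/\delta))$, and the error probability is at least $e^{-4d}/(5k^2)\ge\delta^{2/3+o(1)}$.
\end{itemize}
In each case the error probability exceeds $\delta/\eps$ for large $n$, a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{thm_cap} and~\ref{thm_three}}

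\begin{proof}[Proof of Theorem~\ref{thm_cap}]
(i) The lower bound follows from Theorem~\ref{thm_main}(ii). For the upper bound, run the algorithm of Section~\ref{sec_upper} with $\eps<\eta$. If $\Lambda=L$, give up when the second stage would exceed $2k$ tests. By Lemma~\ref{lem_MT} this has probability $e^{-\omega(k)}\le\delta$. If $\Lambda<L$, give up when $J>144j/\eps^3$. Since $j\ge k^{(1-\eps)/2}$, this has probability at most $e^{-j}\le\delta/2$. Otherwise the second stage has $o(kL)$ tests and errs with probability at most $\delta/2$.

(ii) The upper bound follows from Lemma~\ref{lem_MT} in the same way, because $\delta\ge e^{-k}$. For the lower bound, we show that an algorithm that never uses more than $m=(1-2\eps)\mMT$ tests errs with probability at least $\exp(-O(\sqrt k\ln^2n))$. For large $n$ this exceeds $\delta$. We may assume that the algorithm is deterministic.

Draw $X$ with $q=(1-\eps/2)k/n$ and complete it to $S$. Let $N=\lceil ke^{\eps L}\rceil$. Lemma~\ref{lem_disg}(i), applied to the first stage with $\lambda=(1-3\eps/2)L$, gives $\Erw|C(X)|\ge2N$. Hence $|C(X)|\ge N$ with probability at least $1/n$. By the Chernoff bound, with probability at least $1/(2n)$ we have both $|C(X)|\ge N$ and $|X|\le(1-\eps/4)k$. Fix such an $X$, and let $C^*$ consist of the first $N$ members of $C(X)$.

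Put $j_0=\lceil\sqrt k\ln n\rceil$. With probability at least $n^{-j_0}$, the first $j_0$ individuals added to $X$ all lie in $C^*$. So $j=|S\cap C^*|\ge j_0$ with at least this probability. Condition on any value of $S\setminus C^*$ with $j\ge j_0$. As in Section~\ref{sec_lower}, the second stage has to find a uniformly random $j$-subset of $C^*$. Here $N^{\eta/2}\le j\le k=o(N)$, $m=o(N)$ and $m/j\le3\sqrt k=o(j)$. Lemma~\ref{lem_one} with $d=3\sqrt k$ shows that the overall error probability is at least
\[
\frac1{2n}\cdot n^{-j_0}\cdot\frac{e^{-12\sqrt k}}{2N}=\exp\big(-O(\sqrt k\ln^2n)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_three}]
In the first stage apply Proposition~\ref{prop_cert} with $j=\lceil\max\{k/L,\sqrt k\}\rceil$. Since $\ln(k/j)\le\ln L$, this takes at most $(1+4\eps)\minf$ tests, and $\Erw[J+1]=O(j)=o(k)$. In the second stage apply Lemma~\ref{lem_comp}(i) to $V\setminus T$ with $\rho=k/n$, at an expected cost of $o(kL)$ tests. In the third stage, test individually the members of $T$ and everybody who lies in no negative test of the second stage. This takes at most $3k$ tests in expectation and always reveals $\SIGMA$. Rescaling $\eps$ completes the proof.
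\end{proof}

\section{Concluding Remarks}

The bounds of \cite{HKL,Scarlett} and of \cite{MT} are the two extreme values of one threshold. With zero error, the choice of prior matters at first order. Under the i.i.d.\ prior $\mMT$ tests are necessary for every $\theta$ \cite{MT}, whereas knowing $k$ exactly saves a constant factor for all $\theta<2/3$. The proof shows where this knowledge enters. The constraint $\sum_xz_x=k$ turns a lower bound on the number of individuals needed to explain the positive tests into an upper bound on the number that can still be hidden.

Two questions remain open. First, our inner design has size exponential in a parameter $t$ that grows as $\eps\to0$, and the linear program enumerates its local solutions. The algorithm is therefore polynomial but not practical. It would be useful to know whether a comparable certificate can be computed on the spatially coupled design of \cite{CGHL}. Second, Theorem~\ref{thm_main} covers all error probabilities $\delta=o(1)$, but Theorem~\ref{thm_cap} does not determine the capped threshold in the window $\ln(1/\delta)=k^{1/2+o(1)}$ or for $\delta<e^{-k}$.

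\begin{thebibliography}{99}

\bibitem{Aldridge} M.~Aldridge: Individual testing is optimal for nonadaptive group testing in the linear regime. IEEE Trans.\ Inf.\ Theory 65 (2019).

\bibitem{AldridgeCons} M.~Aldridge: Conservative two-stage group testing in the linear regime. arXiv:2005.06617.

\bibitem{AJS} M.~Aldridge, O.~Johnson, J.~Scarlett: Group testing: an information theory perspective. Found.\ Trends Commun.\ Inf.\ Theory 15 (2019). arXiv:1902.06002.

\bibitem{BPS} W.~H.~Bay, E.~Price, J.~Scarlett: Optimal non-adaptive probabilistic group testing in general sparsity regimes. Inf.\ Inference 11 (2022).

\bibitem{BL} T.~Berger, V.~Levenshtein: Asymptotic efficiency of two-stage disjunctive testing. IEEE Trans.\ Inf.\ Theory 48 (2002).

\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, M.~Strauss: Combining geometry and combinatorics: a unified approach to sparse signal recovery. Proc.\ 46th Allerton Conference (2008).

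\bibitem{CJSA} C.~L.~Chan, S.~Jaggi, V.~Saligrama, S.~Agnihotri: Non-adaptive group testing: explicit bounds and novel algorithms. IEEE Trans.\ Inf.\ Theory 60 (2014). arXiv:1202.0206.

\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, P.~Loick: Optimal group testing. Combin.\ Probab.\ Comput.\ 30 (2021). arXiv:1911.02287.

\bibitem{DM} P.~Damaschke, A.~S.~Muhammad: Randomized group testing both query-optimal and minimal adaptive. Proc.\ SOFSEM (2012).

\bibitem{Dorfman} R.~Dorfman: The detection of defective members of large populations. Ann.\ Math.\ Statist.\ 14 (1943).

\bibitem{DR} A.~D'yachkov, V.~Rykov: Bounds on the length of disjunctive codes. Problemy Peredachi Informatsii 18 (1982).

\bibitem{FS} J.~Feldman, C.~Stein: LP decoding achieves capacity. Proc.\ 16th SODA (2005).

\bibitem{HKL} M.~Hahn-Klimroth, P.~Loick: Optimal adaptive group testing. arXiv preprint (November 2019).

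\bibitem{JAS} O.~Johnson, M.~Aldridge, J.~Scarlett: Performance of group testing algorithms with near-constant tests per item. IEEE Trans.\ Inf.\ Theory 65 (2019).

\bibitem{KS} W.~Kautz, R.~Singleton: Nonrandom binary superimposed codes. IEEE Trans.\ Inf.\ Theory 10 (1964).

\bibitem{MT} M.~M\'ezard, C.~Toninelli: Group testing with random pools: optimal two-stage algorithms. IEEE Trans.\ Inf.\ Theory 57 (2011). arXiv:0706.3104.

\bibitem{PR} E.~Porat, A.~Rothschild: Explicit nonadaptive combinatorial group testing schemes. IEEE Trans.\ Inf.\ Theory 57 (2011).

\bibitem{Scarlett} J.~Scarlett: Noisy adaptive group testing: bounds and algorithms. IEEE Trans.\ Inf.\ Theory 65 (2019). arXiv:1803.05099.

\end{thebibliography}

\end{document}
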